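# Sample path large deviations for FIFO networks in the many sources asymptotic with small buffers: Poisson bounds and resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a fixed network of first-in first-out queues with positive propagation delays, possibly containing cycles. Each route is fed by $N$ independent stationary marked point processes, which have bounded marks and satisfy moment conditions at short and long timescales. We study the overflow of small buffers at fixed and at heavy load. Suppose that the sources do not resonate with the delays, as is the case for almost every choice of delays. We prove that the long-run overflow exponent at every node is at least that of an isolated M/D/1 queue with the same load and packets of maximal size, and that these bounds add over nodes. This is the large deviations form of the negligible jitter conjecture. For packets of equal size we determine exactly when the bound is attained. When every node carries some single-hop traffic we obtain a full sample path large deviations principle. Non-resonance cannot be dropped: periodic sources in a feedforward network can make the exponent at a node of given load arbitrarily small.

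## 1 Introduction

In this paper we ask whether the Poisson rule for sizing a small buffer remains valid inside a network.

For a single queue the rule is well understood. Cao and Ramanan [6] showed that a queue fed by many independent point processes behaves as if its input were Poisson. Cruise [7] proved the corresponding large deviations principle for buffers which grow sublinearly in the number $N$ of sources. Cruise, Daly and Toh [8] placed this in a family of scalings, with buffer $N^\alpha B$ and spare capacity $N^\beta C$, and obtained a Brownian rate function at heavy load. In each case overflow is so fast that a typical source contributes at most one packet to it.

These arguments stop at the first node. Further downstream, flows have shared queues and are no longer independent. If routes combine into cycles, the traffic at a node depends on an unbounded chain of earlier interactions.

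The *negligible jitter conjecture* of Brichet, Massoulié and Roberts [5] and Bonald, Proutière and Roberts [2] asserts that this does no harm. Flows which enter the network smoothly, such as periodic flows, should remain "better than Poisson". Every node could then be dimensioned as an M/D/1 queue fed by packets of maximal size. A single-node comparison for regulated flows is given in [18]. The same question arises for routers with very small buffers [11]. There, Beheshti et al. [1] treat trees, and handle general topologies by adding a jitter control policy.

Existing large deviations results for networks address other situations. Wischik [17] considers large buffers and feedforward routing. Ozturk, Mazumdar and Likhanov [15] consider small buffers in discrete time, where the packet timescale is absent. Majewski [14] and Zubeldia and Mandjes [19] treat acyclic networks, in critical loading and with Gaussian input respectively. Ganesh and O'Connell [12] showed that a first-in first-out (FIFO) queue destroys the linear geodesic property, which obstructs a node-by-node calculation.

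Our main contribution is to decide the conjecture at the level of exponents, for any fixed network with positive delays and sources satisfying Assumptions 3.1. It holds under a non-resonance condition, in both the fixed load and the heavy load small buffer regimes of [8]. Without that condition it can fail by an arbitrarily large factor, even for periodic flows. We do not estimate prefactors, which may depend on the network, and we do not treat the lightly loaded regime.

The proof rests on two observations. First, propagation delays are long compared with the time to overflow, so the network unfolds into an infinite acyclic one. Second, the Poisson rate function is the entropy which Bramson [3] used to prove stability of FIFO fluid models, and a FIFO queue dissipates it. The entropy reaching a node should therefore be at most that supplied by the sources. The main difficulty is to exclude entropy arriving from the infinite past. We do this with a Liouville theorem for the unfolded network. We pass back to packets by a doubling argument, an idea taken from partial differential equations [16]. At heavy load we also use Bramson's approach to state space collapse [4] and a time change of the kind used by Kurtz [13].

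Section 2 describes the model and scaling, and Section 3 the assumptions and limiting objects. The results are stated in Section 4 and proved in Section 5.

## 2 Model and scaling framework

There is a finite set $V$ of nodes and a finite set of routes. Route $r$ visits the nodes $v(r,1),\dots,v(r,H_r)$, with cumulative propagation delays
$$0=\sigma(r,1)<\sigma(r,2)<\dots<\sigma(r,H_r).$$
A packet which completes service at the $i$th node reaches the next one $\sigma(r,i+1)-\sigma(r,i)$ time units later. We put $\bar\sigma=\max\sigma(r,i)$. Packet sizes lie in $(0,1]$ and do not change along a route.

Route $r$ is fed by $N$ copies of a stationary source with mean rate $\lambda_r>0$. All sources are independent. Let $\lambda_v=\sum_{(r,i):v(r,i)=v}\lambda_r$, which we assume is positive. Node $v$ serves work in FIFO order, with ties broken arbitrarily, at rate
$$N(\lambda_v+\epsilon_NC_v),\qquad C_v>0,\quad 0<\epsilon_N\le 1.$$
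Buffers are infinite, and $Q_v(t)$ is the unfinished work at $v$. Overflow means that $Q_v$ exceeds a level of order $b_N$.

We consider *fixed load*, where $\epsilon_N\equiv1$, and *heavy load*, where $\epsilon_N\to0$. The timescale and speed are $\delta_N=b_N/(N\epsilon_N)$ and $f_N=\epsilon_Nb_N$. We assume throughout that
$$\delta_N\to0,\qquad f_N/\log(2/\epsilon_N)\to\infty. \tag{1}$$
The choice $b_N=N^\alpha$, $\epsilon_N=N^{\beta-1}$, with $\alpha<\beta\le1$ and $\alpha+\beta>1$, gives cases (ii) and (iv) of [8]. At fixed load, $b_N$ may grow arbitrarily slowly.

The network starts at time $0$ with finitely many packets at its nodes or in transit. This state may depend on the sources. We put $Q_v=0$ at negative times and define
$$\tilde Q^{N,t}(s)=\big(Q_v(t+\delta_Ns)/b_N\big)_{v\in V},\qquad s\in\mathbb R.$$
We use the scaled uniform norm $\|q\|=\max_v\sup_s|q_v(s)|/(1+|s|)$ on càdlàg paths, and the $\sigma$-field generated by the coordinates. Long-run probabilities are
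$$\overline{\mathbb P}_N(\Gamma)=\limsup_{t\to\infty}\mathbb P(\tilde Q^{N,t}\in\Gamma),\qquad \underline{\mathbb P}_N(\Gamma)=\liminf_{t\to\infty}\mathbb P(\tilde Q^{N,t}\in\Gamma).$$
We write, for example, $\overline{\mathbb P}_N(Q_v\ge b)$ for $\limsup_t\mathbb P(Q_v(t)\ge b)$. In any stationary regime this is the stationary overflow probability.

## 3 Traffic assumptions and associated spaces

A source on route $r$ is a simple stationary marked point process on $\mathbb R$, whose marks are the packet sizes. Let $\nu_r$ be its intensity and $Y_r$ a typical (Palm) mark, so that $\lambda_r=\nu_r\mathbb EY_r$. Let $X_r(0,t)$ and $A_r(0,t)$ be the number and total size of its packets in $(0,t]$, and put
$$\Psi_r(z,t)=\sup_{\theta}\big[\theta z-t^{-1}\log\mathbb Ee^{\theta A_r(0,t)}\big].$$

**Assumptions 3.1.** For every route $r$:

1. For all $\theta>0$ we have $\mathbb Ee^{\theta X_r(0,1)}<\infty$, and $\mathbb E[e^{\theta X_r(0,t)};X_r(0,t)\ge2]=o(t)$ as $t\to0$.
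2. There are $\kappa,d_0,t_0>0$ such that $t\Psi_r(\lambda_r+d,t)\ge\kappa d^2\log t$ for $|d|\le d_0$ and $t\ge t_0$.

These are stronger, uniform versions of the short and long timescale conditions of [8]. They hold for Poisson and periodic sources. They also hold whenever packets have a minimum spacing and $\operatorname{Var}A_r(0,t)=O(t^{2-\gamma})$ for some $\gamma>0$, as one sees by taking $\theta=d\,t^{-1}\log t$. Long-range dependence is therefore allowed.

Let $G$ be the additive subgroup of $\mathbb R$ generated by the numbers $\sigma(r,i)$. Let $\langle g\rangle$ be the word length of $g$ in these generators. Since $G$ is abelian, the number of $g$ with $\langle g\rangle\le n$ grows at most polynomially in $n$.

**Assumption 3.2 (non-resonance).** Almost surely, no two packets of one source are emitted at times which differ by an element of $G\setminus\{0\}$.

For a given source, the exact lags which occur with positive probability are atoms of its reduced second moment measure, so there are countably many. Hence Assumption 3.2 holds for Lebesgue-almost every choice of delays.

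**The unfolded network.** A *site* is a pair $p=(v,g)\in V\times G$, and a *strand* is a pair $\rho=(r,g)$. In both cases we call $g$ the *offset*. The strand $\rho$ has *arcs* $k=(\rho,i)$ for $1\le i\le H_r+1$. For $i\le H_r$ the arc $k$ enters the site
$$p=p(\rho,i)=(v(r,i),\,g+\sigma(r,i)),$$
written $k\to p$, and the arc $k^+=(\rho,i+1)$ leaves it. Sites, strands and arcs inherit the constants $\lambda$ and $C$ of their nodes and routes. We put $c_p=\lambda_p+C_p$.

**Inputs.** Let $A_r^{\oplus N}(\cdot)$ be a two-sided cumulative arrival function for the $N$ sources on route $r$. Define
$$x^{N,t}_{(r,g)}(s)=b_N^{-1}\big[A_r^{\oplus N}(t+g+\delta_Ns)-A_r^{\oplus N}(t+g)-N\lambda_r\delta_Ns\big].$$
The law of this family does not depend on $t$, and we often write $x^N$. For such families let
$$\|x\|=\sup_{r,g,s}\frac{|x_{(r,g)}(s)|}{1+\langle g\rangle+|s|}.$$

Put $\chi(u)=e^u-1-u$. Let $\Lambda_r(\theta)=\nu_r\mathbb E\chi(\theta Y_r)$ at fixed load and $\Lambda_r(\theta)=\frac12\nu_r\theta^2\mathbb EY_r^2$ at heavy load, with convex conjugate $\Lambda_r^*$. An *input* is a family $x=(x_\rho)$ of locally absolutely continuous functions with $x_\rho(0)=0$ and $\sup_\rho I_\rho(x)<\infty$, where
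$$I_{(r,g)}(x)=\int_{\mathbb R}\Lambda_r^*(\dot x_{(r,g)})\,ds.$$
Its cost is $I(x)=\sum_\rho I_\rho(x)$, which may be infinite.

**Definition 3.3.** A *solution* with input $x$ consists of locally absolutely continuous functions $x_k$ and $w_p\ge0$ on $\mathbb R$, with $x_{(\rho,1)}=x_\rho$ and $\sup_{p,s}w_p(s)<\infty$. With
$$q_p=\sum_{k\to p}(x_k-x_{k^+}),\qquad y_p(s)=C_ps-\sum_{k\to p}x_{k^+}(s),$$
we require the following.

- **(S1)** Each $y_p$ is non-decreasing, and is constant on every interval on which $w_p>0$.
- **(S2)** At fixed load, the functions $a_k(s)=\lambda_ks+x_k(s)$ are non-decreasing, $q_p=c_pw_p$, and $a_{k^+}(s+w_p(s))=a_k(s)$ for $k\to p$. At heavy load, $x_{k^+}=x_k-\lambda_kw_p$ for $k\to p$.

Thus $x_k$ is a centred flow, $w_p$ a waiting time, $q_p$ a workload and $y_p$ the unused capacity. The *trace* of the solution is $(q_{(v,0)})_{v\in V}$. We define
$$J(q)=\inf\{I(x):q\text{ is the trace of a solution with input }x\}.$$

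## 4 Results

At fixed load, let $\theta_v$ be the positive root of
$$\lambda_v(e^\theta-1)=(\lambda_v+C_v)\theta,$$
and put $m=1$. This is the decay rate of the M/D/1 workload with packets of size one. At heavy load, put
$$m=\max_r\frac{\mathbb EY_r^2}{\mathbb EY_r}\le1,\qquad\theta_v=\frac{2C_v}{m\lambda_v}.$$
This is at least the heavy traffic M/D/1 exponent $2C_v/\lambda_v$. When all routes have the same mark distribution, it is the exponent given by the Brownian rate function of [8].

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, at fixed or heavy load, for all $B_v\ge0$,*
$$\limsup_{N\to\infty}\frac1{f_N}\log\overline{\mathbb P}_N\big(Q_v\ge b_NB_v\text{ for all }v\in V\big)\le-\sum_{v\in V}\theta_vB_v.$$

Since $b_N$ is arbitrary subject to (1), we also obtain a bound for buffers which do not grow with $N$.

**Corollary 4.2.** *Under Assumptions 3.1 and 3.2, at fixed load, for each $\eta>0$ there is $b_0$, depending on the network and the source laws, such that*
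$$\overline{\mathbb P}_N(Q_v\ge b)\le e^{-(\theta_v-\eta)b}\qquad\text{whenever }b_0\le b\le N/b_0.$$

We next decide when the Poisson exponent is exact. For $\sigma>0$, let $\lambda_{uv}(\sigma)$ be the total rate of traffic which visits $u$ and then, after cumulative propagation delay $\sigma$, visits $v$. That is, we sum $\lambda_r$ over the triples $(r,j,i)$ with $v(r,j)=u$, $v(r,i)=v$ and $\sigma(r,i)-\sigma(r,j)=\sigma$. Put $\zeta_v=e^{\theta_v}-1$ at fixed load and $\zeta_v=2C_v/\lambda_v$ at heavy load.

**Theorem 4.3.** *Let Assumptions 3.1 and 3.2 hold. At fixed load suppose that all packets have size one. At heavy load suppose that $\mathbb EY_r^2/\mathbb EY_r$ does not depend on $r$. Fix $v$ and $B>0$. If*
$$\zeta_v\lambda_{uv}(\sigma)\le C_u\qquad\text{for all }u\in V,\ \sigma>0, \tag{2}$$
*then $f_N^{-1}\log\overline{\mathbb P}_N(Q_v\ge b_NB)\to-\theta_vB$, and likewise for $\underline{\mathbb P}_N$. If (2) fails, the upper limit is strictly less than $-\theta_vB$.*

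Condition (2) is of the decoupling bandwidth type introduced in [10]. It says that the most likely Poisson burst for $v$ overloads no upstream node.

Behind these statements is a sample path result.

**Theorem 4.4.** *Under Assumptions 3.1 and 3.2, at fixed or heavy load, $J$ is a good rate function and*
$$J(q)\ge\sum_v\theta_v\sup_sq_v(s). \tag{3}$$
*For every measurable $\Gamma$,*
$$\limsup_{N\to\infty} f_N^{-1}\log\overline{\mathbb P}_N(\Gamma)\le-\inf_{\bar\Gamma}J.$$
*If in addition every node carries a route with $H_r=1$, then*
$$\liminf_{N\to\infty} f_N^{-1}\log\underline{\mathbb P}_N(\Gamma)\ge-\inf_{\Gamma^\circ}J.$$

Finally we remove Assumption 3.2. A *periodic source* emits one packet of size one in each period, with a uniformly distributed phase.

**Theorem 4.5.**

*(a) Under Assumptions 3.1 alone, at fixed or heavy load, for every $B>0$,*
$$\limsup_{N\to\infty} f_N^{-1}\log\overline{\mathbb P}_N(\max_vQ_v\ge b_NB)<0.$$

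*(b) At fixed load, for all $C,\eta>0$ there is a feedforward network with periodic sources, having a node $v$ with $\lambda_v=1$ and $C_v=C$, such that*
$$\liminf_{N\to\infty} b_N^{-1}\log\underline{\mathbb P}_N(Q_v>b_N)\ge-\eta.$$

In the networks constructed for (b), the upstream nodes have loads close to, but below, one.

## 5 Proofs of theorems

Section 5.1 contains the estimates on the sources. Section 5.2 studies solutions, and Section 5.3 relates them to the packet network. The theorems are deduced in Sections 5.4 and 5.5. The letter $K$ denotes a constant whose value may change.

### 5.1 Preliminary lemmas

Suppose that $\sup_\rho I_\rho(x)\le a$. Young's inequality gives
$$|x_\rho(s+T)-x_\rho(s)|\le\omega(T):=\inf_{\theta>0}\theta^{-1}\big(a+T\max_{r,\pm}\Lambda_r(\pm\theta)\big). \tag{4}$$
Here $\omega(0+)=0$, and $\omega(T)/T\to0$ as $T\to\infty$. The functionals $I_\rho$ are lower semicontinuous, since their integrands are convex, lower semicontinuous and superlinear. By the Arzelà–Ascoli theorem, each set $\{I\le a\}$ is therefore compact for $\|\cdot\|$.

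Define $\pi_nx$ as follows. If $\langle g\rangle\le n$, interpolate $x_{(r,g)}$ linearly between the points of $2^{-n}\mathbb Z\cap[-n,n]$, and extend it by constants. Set the other coordinates to zero. For every input, (4) gives $\|\pi_nx-x\|\to0$, and Jensen's inequality gives $I_\rho(\pi_nx)\le I_\rho(x)$.

**Lemma 5.1.** *Under Assumptions 3.1, for every $\eta>0$,*
$$\limsup_N f_N^{-1}\log\mathbb P(\|x^N\|>\eta)<0,\qquad\lim_n\limsup_Nf_N^{-1}\log\mathbb P(\|x^N-\pi_nx^N\|>\eta)=-\infty.$$

*Proof.* We drop the index $r$. By Assumption 3.1.1, for $\theta$ and $t$ in bounded sets,
$$\log\mathbb Ee^{\theta(A(0,t)-\lambda t)}\le\mathbb E\chi(\theta A(0,t))\le\theta^2\,\mathbb E\big[X(0,t)^2e^{|\theta|X(0,t)}\big]\le K\theta^2t. \tag{5}$$
Combining this with Assumption 3.1.2, and decreasing $\kappa$ and $d_0$, we have $t\Psi(\lambda+d,t)\ge\kappa d^2\log(1+t)$ for all $t>0$ and $|d|\le d_0$.

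Let $\eta\le d_0$, $0<|s|\le u$ and $\delta_N\le1$. The Chernoff bound, convexity of $\Psi$ and concavity of the logarithm give
$$\mathbb P(|x^N_\rho(s)|>\eta u)\le2\exp\Big(-\kappa N\epsilon_N^2\eta^2\frac u{|s|}\log(1+\delta_N|s|)\Big)\le2(1+u)^{-\kappa\eta^2f_N}.$$
The function $x^N_\rho(s)+\lambda s/\epsilon_N$ is non-decreasing. So the supremum of $|x_\rho^N|$ on $[-u,u]$ exceeds its maximum over a grid of $O(1/(\eta\epsilon_N))$ points by at most $\eta u$. By (1), the size of this grid is $e^{o(f_N)}$.

Let $F_j$ be the event that $|x^N_{(r,g)}(s)|>2\eta u$ for some integer $u\ge j$, some $r$, and some $g,s$ with $\langle g\rangle\le u$ and $|s|\le u$. A union bound and the polynomial growth of $G$ give
$$\limsup_Nf_N^{-1}\log\mathbb P(F_j)\le-\kappa\eta^2\log(1+j).$$
Off $F_1$ we have $\|x^N\|\le2\eta$, which proves the first claim.

For fixed $\theta>0$ and $|s|\le2^{-n}$, (5) gives
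$$\mathbb P(|x^N_\rho(s)|>\eta)\le2\exp\big(-f_N(\theta\eta-K_\theta2^{-n})\big).$$
Let $F_{j,n}$ be the event that some $x^N_{(r,g)}$ with $\langle g\rangle\le j$ oscillates by more than $4\eta$ on a dyadic interval of length $2^{-n}$ in $[-j,j]$. By stationarity and the same grid argument, its upper exponential rate is at most $-\theta\eta+K_\theta2^{-n}$. For $n\ge j$, we have $\|x^N-\pi_nx^N\|\le4\eta$ off $F_j\cup F_{j,n}$. Let $n\to\infty$, and then $\theta,j\to\infty$. ∎

**Lemma 5.2.** *Let Assumptions 3.1 and 3.2 hold.*

*(a) For every input $x$ and $\eta>0$, $\liminf_Nf_N^{-1}\log\mathbb P(\|x^N-x\|<\eta)\ge-I(x)$.*

*(b) Let $E_N$ be events with $\limsup_Nf_N^{-1}\log\mathbb P(E_N)\ge-a>-\infty$. Along a subsequence one can choose outcomes in $E_N$ for which $\|x^N-x\|\to0$, where $I(x)\le a$.*

*(c) Suppose, in place of Assumption 3.2, that the sources on each route $r$ are periodic with period $P_r$. If $x_{(r,g)}$ depends only on $g$ modulo $P_r$, then (a) holds with each residue class counted once in $I(x)$.*

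*Proof.* We first show that $\pi_nx^N$ satisfies a large deviations principle in the range of $\pi_n$, with speed $f_N$ and rate function $I$. Consider one source and drop the indices $r$ and $N$. Let $Z$ count its points in the windows $g+\delta[-n,n]$, $\langle g\rangle\le n$, which are disjoint for small $\delta$. We claim that
$$\mathbb E[e^{\theta Z};Z\ge2]=o(\delta)\qquad\text{for all }\theta>0. \tag{6}$$
If some window holds two points, bound $Z$ by the number of windows times the largest count, and use Assumption 3.1.1. Otherwise $Z$ is bounded, and two windows, at $g\ne g'$, are both occupied. By stationarity this has probability at most $2n\delta$ times the expected number of points $T\in(0,1]$ for which some point lies within $2n\delta$ of $T+g'-g$. That expectation tends to zero by Assumption 3.2 and dominated convergence. This proves (6).

Let $\Theta(g,\cdot)$ be step functions on the dyadic grid in $[-n,n]$. Let $F$ be the sum of $Y\Theta(g,s)$ over the points $g+\delta s$ in the windows, where $Y$ is the mark of the point. The difference between $\chi(\epsilon F)$ and the sum of $\chi(\epsilon Y\Theta(g,s))$ over these points vanishes if $Z\le1$. It is always at most $K\epsilon^2e^{KZ}$ in absolute value. By (6) and Campbell's formula,
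$$\log\mathbb Ee^{\epsilon(F-\mathbb EF)}=\mathbb E\chi(\epsilon F)+O(\epsilon^2\delta^2)=\epsilon^2\delta\Big(\sum_g\int\Lambda(\Theta(g,s))\,ds+o(1)\Big).$$
Now $N\epsilon^2\delta=f_N$ and the sources are independent. So the scaled log moment generating function of the increments of $\pi_nx^N$ has an everywhere finite, differentiable limit. The Gärtner–Ellis theorem [9, Theorem 2.3.6] then gives a large deviations principle whose rate function is the convex conjugate of this limit, namely $I$.

Part (a) follows from the lower bound at $\pi_nx$ and Lemma 5.1, on taking $n$ large. In (c), $x^N_{(r,g)}$ itself depends only on $g$ modulo $P_r$. The same argument applies with one window from each class.

For (b), the upper bound and Lemma 5.1 show that, for each $\eta>0$,
$$\limsup_Nf_N^{-1}\log\mathbb P\big(\operatorname{dist}(x^N,\{I\le a+\eta\})>2\eta\big)\le-a-\eta.$$
Hence $E_N$ meets the complementary event for infinitely many $N$. Let $\eta\to0$ and use compactness of the level sets. ∎

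### 5.2 Entropy in the unfolded network

In any solution, $q_p=\sum_{k\to p}x_k-C_ps+y_p$. The differences $x_k-x_{k^+}$ lie in $[0,q_p]$, so $x_k(s)=o(|s|)$ by (4). As $q_p$ is bounded and $C_p>0$, (S1) shows that $w_p$ cannot be positive on a half-line. Considering its last zero before $s$, we obtain Loynes' formula
$$q_p(s)=\sup_{u\le s}\Big[\sum_{k\to p}\big(x_k(s)-x_k(u)\big)-C_p(s-u)\Big]. \tag{7}$$

We first need a regularity result at heavy load. There the equations read $Mw-y=z$, where
$$(Mw)_p=\sum_{(\rho,i)\to p}\lambda_\rho\sum_{j\le i}w_{p(\rho,j)},\qquad z_p(s)=\sum_{(\rho,i)\to p}x_\rho(s)-C_ps.$$
Let $\mathcal H_\eta$ be the Hilbert space with norm $|u|_\eta^2=\sum_{(v,g)}e^{-\eta\langle g\rangle}u_{(v,g)}^2$.

**Lemma 5.3.** *At heavy load, let $x$ be an input. Let $w_p^n\ge0$, and let $y^n_p$ be continuous, non-decreasing and constant on intervals where $w^n_p>0$. Suppose that for some $\bar w$, and all $p$ and $T$,*
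$$\limsup_n\sup_{|s|\le T}w_p^n(s)\le\bar w,\qquad\sup_{|s|\le T}|(Mw^n-y^n-z)_p(s)|\to0.$$
*Then along a subsequence each $w^n_p$ converges locally uniformly, and the limits belong to a solution with input $x$. Moreover, for all small $\eta>0$, every solution satisfies $|\dot w|_\eta\le K|\dot z|_\eta$ almost everywhere.*

*Proof.* We have $\sum_{j\le i}u_iu_j\ge\frac12\sum_iu_i^2$, and the weights along a strand agree up to factors $1+O(\eta)$. Summing over strands gives $(u,Mu)_\eta\ge\kappa|u|_\eta^2$ for some $\kappa>0$ and all small $\eta$. So the bounded operator $M$ is invertible on $\mathcal H_\eta$.

Work on $[-T,T]$. Replace $w^n_{(v,g)}$ and $y^n_{(v,g)}$ by zero when $\langle g\rangle>R_n$, where $R_n\to\infty$ slowly. Then all coordinates are uniformly bounded, and $Mw^n-y^n\to z$ uniformly in $\mathcal H_\eta$. Also $\dot z\in L^2([-T,T];\mathcal H_\eta)$.

Let $S^n$ be the inverse of the function
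$$s\mapsto s+\sum_{(v,g)}e^{-\eta\langle g\rangle/2}y^n_{(v,g)}(s),$$
extended by constants to a common compact interval. Both $S^n$ and $y^n\circ S^n$ are 1-Lipschitz, and the latter takes values in a fixed compact subset of $\mathcal H_\eta$. Along a subsequence they converge uniformly, to $S$ and $U$ say. Then $w^n\circ S^n$ converges uniformly to the absolutely continuous function $W=M^{-1}(U+z\circ S)$.

Each $U_p$ is constant on intervals where $W_p>0$, and $\dot W_p=0$ almost everywhere on $\{W_p=0\}$. Hence $(\dot W,\dot U)_\eta=0$, and
$$\kappa|\dot W|_\eta^2\le(\dot W,M\dot W)_\eta=\big(\dot W,(z\circ S)'\big)_\eta.$$
It follows that $|W(u')-W(u)|_\eta\le\kappa^{-1}\int_{S(u)}^{S(u')}|\dot z|_\eta$ for $u<u'$. Thus $W=w\circ S$ for an absolutely continuous $w$ with $|\dot w|_\eta\le\kappa^{-1}|\dot z|_\eta$. Since each $S^n$ is onto, $w^n\to w$ uniformly. Condition (S1) passes to the limit, and we diagonalise in $T$. For the last claim, apply the argument to a constant sequence. ∎

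Let $h(z)=z\log z-z+1$ for $z\ge0$. For a solution, define the *entropy* $e_k$, the *dissipation* $d_p$ and the time change $\psi_p$ by
$$\begin{array}{llll}\text{fixed load:}&e_k=\lambda_kh(\dot a_k/\lambda_k),&d_p=c_ph(1+\dot w_p),&\psi_p(s)=s+w_p(s);\\[2pt]\text{heavy load:}&e_k=\dot x_k^2/(2\lambda_k),&d_p=\lambda_p\dot w_p^2/2,&\psi_p(s)=s.\end{array}$$
At fixed load $c_p\psi_p=\sum_{k\to p}a_k+y_p$, so $\psi_p$ is non-decreasing. It is also onto, and $\dot a_{k^+}\le c_p$ by (S1). For $k\to p$ put $\tilde e_{k^+}=(e_{k^+}\circ\psi_p)\dot\psi_p$.

Let $\mathcal E(x)=\sum_\rho\int e_{(\rho,1)}$. At fixed load, convexity gives $\nu_r\chi(\theta\mathbb EY_r)\le\Lambda_r(\theta)\le\lambda_r\chi(\theta)$. Taking conjugates, or computing directly at heavy load, we find
$$m^{-1}\int e_{(\rho,1)}\le I_\rho(x)\le K\int e_{(\rho,1)}. \tag{8}$$

In the next two lemmas we also allow the fixed load equations with $C_p\equiv0$. The first is a pointwise form of Bramson's calculation [3].

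**Lemma 5.4.** *Almost everywhere,*
$$\sum_{k\to p}(e_k-\tilde e_{k^+})=d_p+C_p\dot w_p, \tag{9}$$
$$\tilde e_{k^+}\le K(e_k+d_p)\quad(k\to p),\qquad C_p1_{\{w_p>0\}}\le K\sum_{k\to p}e_{k^+}. \tag{10}$$

*Proof.* At fixed load the chain rule gives $\dot a_k=(\dot a_{k^+}\circ\psi_p)\dot\psi_p$. Therefore, with $0\log0=0$,
$$e_k-\tilde e_{k^+}=\dot a_k\log\dot\psi_p-\lambda_k\dot w_p.$$
On $\{w_p=0\}$ we have $\dot w_p=0$, and both sides of (9) vanish. On $\{w_p>0\}$ we have $\sum_k\dot a_k=c_p\dot\psi_p$, and summing gives (9).

Now $h(z)\ge(\sqrt z-1)^2$ for all $z\geq 0$, and the reverse inequality holds up to a constant on bounded sets. As $\dot a_{k^+}$ is bounded,
$$\tilde e_{k^+}\le K\Big(\sqrt{\dot a_k/\lambda_k}-\sqrt{\dot\psi_p}\Big)^2\le K(e_k+d_p).$$

At heavy load the left side of (9) equals $d_p+\dot w_p\sum_k\dot x_{k^+}$, and $\dot w_p\dot y_p=0$. This gives (9), and the first bound in (10) is immediate.

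In both cases $\sum_k\dot x_{k^+}=C_p$ on $\{w_p>0\}$. Jensen's inequality gives the second bound in (10). ∎

The next lemma excludes entropy from the infinite past. For $x=0$ it is our Liouville theorem.

**Lemma 5.5.** *For every solution there is $K<\infty$ such that $\sum_k\int e_k\le K\mathcal E(x)$.*

*Proof.* Assume $\mathcal E(x)<\infty$, and let constants depend on $\sup_{p,s}w_p(s)$ but not on $\eta$. Give a site or strand with offset $g$ the weight $\phi(s)=e^{-\eta(\langle g\rangle+|s|)}$, and give each arc the weight of its strand. Put
$$E_k=\int\phi_ke_k,\qquad E=\sum_kE_k,\qquad D=\sum_p\int\phi_pd_p.$$
For small $\eta$ we have $E<\infty$. At fixed load this holds because the $e_{k^+}$ are bounded and $G$ has polynomial growth. At heavy load it follows from Lemma 5.3.

If $k\to p$, the three numbers $\phi_p(s)$, $\phi_k(s)$ and $\phi_k(\psi_p(s))$ agree up to factors $1+O(\eta)$. Also $\int(\phi_k\circ\psi_p)\tilde e_{k^+}=E_{k^+}$. Multiply (9) by $\phi_p$, integrate the last term by parts, and sum over $p$. This gives
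$$D\le\sum_p\sum_{k\to p}(E_k-E_{k^+})+K\eta E+\eta\sum_pC_p\int\phi_pw_p.$$
The first sum telescopes along strands and is at most $\mathcal E(x)$. The last term is at most $K\eta E$, by the second bound in (10).

On the other hand, iterating the first bound in (10) along each strand gives $E\le K(\mathcal E(x)+D)$. Hence $E\le K\mathcal E(x)+K\eta E$. For small $\eta$ the last term can be absorbed on the left. Now let $\eta\downarrow0$. ∎

**Lemma 5.6.** *Consider a solution with $I(x)<\infty$. For every $\gamma\in G$,*
$$\sum_v\sum_{k\to(v,\gamma)}\int e_k+\sum_{v}\sum_{g<\gamma}\int d_{(v,g)}\le\sum_r\sum_{g\le\gamma}\int e_{((r,g),1)}, \tag{11}$$
*and for every site $p=(v,g)$,*
$$m\theta_v\sup_sq_p(s)\le\sum_{k\to p}\int e_k. \tag{12}$$
*If $x_{(r,g)}=0$ for all $r$ and all $g<\gamma_0$, then $w_{(v,g)}=0$ for $g<\gamma_0$, and $x$ has no other solution.*

*Proof.* Integrate (9) between zeros of $w_p$ which tend to $\pm\infty$. We obtain
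$$\sum_{k\to p}\int(e_k-e_{k^+})=\int d_p. \tag{13}$$
Sum this over the sites with offset below $\gamma$. By Lemma 5.5 the sums converge absolutely, so they may be telescoped along strands. A strand with offset below $\gamma$ contributes the entropy of its first arc, minus that of the arc on which it leaves this set of sites. Since delays are positive, an arc entering $(v,\gamma)$ is either such a leaving arc or the first arc of a strand with offset $\gamma$. This proves (11).

By Young's inequality and the definition of $\theta_v$,
$$\sum_{k\to p}e_k\ge m\theta_v\Big(\sum_{k\to p}\dot x_k-C_p\Big), \tag{14}$$
with equality exactly when $\dot x_k=\zeta_v\lambda_k$ for all $k\to p$. Together with (7), this gives (12).

Under the last hypothesis, (11) and (12) give $w_{(v,g)}=0$ for $g<\gamma_0$. By (7) and (S2), the flows entering a site determine $w_p$ and the flows leaving it. Uniqueness follows by induction on the offset, in steps of the smallest link delay. ∎

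### 5.3 Framework for passing from packets to solutions

Let $A_{r,i}(t)$ be the work on route $r$ which has reached its $i$th node by time $t\geq0$. Let $D_{r,i}(t)$ be the part of it served there by time $t$. Initial packets are counted at all stages which they have already passed.

Given $N$, $\epsilon$, a time $t$ and a level $\ell$, put $\delta=\ell/(N\epsilon)$. The *view from $(t,\ell)$* of a sample path consists of the following functions. For $k=((r,g),i)$ with $i\le H_r$, let
$$a_k(s)=\ell^{-1}\big[A_{r,i}(t+g+\sigma(r,i)+\delta s)-A_{r,1}(t+g)\big].$$
Define $\bar a_k$ in the same way with $D_{r,i}$ in place of $A_{r,i}$, and put $a_{k^+}=\bar a_k$ if $i=H_r$. Let
$$x_k(s)=a_k(s)-\lambda_ks/\epsilon,\qquad q_{(v,g)}(s)=Q_v(t+g+\delta s)/\ell,\qquad w_p=q_p/(\lambda_p+\epsilon C_p).$$
These are defined when the times involved are non-negative. The FIFO rule and the bound on packet sizes give, for $k\to p$,
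$$\bar a_k(s+\epsilon w_p(s))=a_k(s),\qquad|\bar a_k-a_{k^+}|\le1/\ell,\qquad q_p=\sum_{k\to p}(a_k-\bar a_k). \tag{15}$$
Moreover, $y_p(s)=(\lambda_p/\epsilon+C_p)s-\sum_{k\to p}\bar a_k(s)$ is continuous and satisfies (S1).

**Lemma 5.7.** *Take a sequence of views with $\ell_n\to\infty$, arbitrary $N_n$, and either $\epsilon_n\equiv1$ or $\epsilon_n\to0$. Suppose that each function is eventually defined on every compact interval. Suppose that $x^n_{(\rho,1)}\to x_\rho$ locally uniformly for an input $x$, and that $\limsup_n\sup_{|s|\le T}q^n_p(s)$ is bounded over $p$ and $T$. Then, along a subsequence, the $q^n_p$ converge locally uniformly to the workloads of a solution with input $x$.*

*Proof.* Let $\epsilon_n\equiv1$. The functions $\bar a_k^n$ are uniformly Lipschitz. They are locally bounded, by induction along each strand, because $0\le a^n_k-\bar a^n_k\le q^n_p$. Extract a subsequence along which they all converge, and pass to the limit in (15) and (S1).

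Let $\epsilon_n\to0$. We claim that
$$x^n_k-x^n_{k^+}-\lambda_kw^n_p\to0\quad\text{locally uniformly, for }k\to p. \tag{16}$$
Take any bounded sequence $s_n$, and consider $u\mapsto a^n_{(\rho,i)}(s_n+\epsilon_nu)-a^n_{(\rho,1)}(s_n)$ and $u\mapsto w^n_p(s_n+\epsilon_nu)$. These satisfy the equations of the first case with $C_p$ replaced by $\epsilon_nC_p$. Their centred inputs tend to zero, because $x$ is continuous. By the argument just given, every subsequence has a further subsequence converging to a fixed load solution with $C_p\equiv0$ and input zero.

By Lemma 5.5, every $a_k$ in that solution is affine with slope $\lambda_k$. So (S2) gives $a_k(0)-a_{k^+}(0)=\lambda_kw_p(0)$. This proves (16). Hence $Mw^n-y^n\to z$ locally uniformly in each coordinate, and Lemma 5.3 applies. ∎

**Lemma 5.8.** *There is $R\ge1$ with the following property. Take any view with $\ell\ge R$, and with $\epsilon=1$ or $\epsilon\le1/R$. Suppose that, whenever $\langle g\rangle\le R$ and $|s|\le R$, the time $t+g+\delta s$ is non-negative and $|x_{((r,g),1)}(s)|\le1/R$ for all $r$. If $\max_vQ_v(t)>\ell$, then $\max_vQ_v>2\ell$ at one of these times.*

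*Proof.* Otherwise take counterexamples with $R\to\infty$, all of one of the two types. Lemma 5.7 gives a solution with input zero and $\max_vq_{(v,0)}(0)\ge1$. This contradicts Lemma 5.6. ∎

Let $\Omega_t$ be the event that $Q_v(u)\le\frac18\max(t,u)$ for all $u\ge0$ and all $v$.

**Lemma 5.9.** *Under Assumptions 3.1, for fixed $N$, $\mathbb P(\Omega_t)\to1$ as $t\to\infty$.*

*Proof.* It suffices to show that $Q_v(u)/u\to0$ almost surely. By the ergodic theorem and Assumption 3.1.2, $A_{r,1}(u)/u\to N\lambda_r$ almost surely. Fix such a sample path, and let $\ell\to\infty$ in $\ell^{-1}A_{r,i}(\ell s/N)$ and $\ell^{-1}D_{r,i}(\ell s/N)$.

The delays and the initial state vanish on this scale. As in Lemma 5.7, subsequential limits exist. They satisfy the fixed load equations for $s\ge0$, with the nodes themselves as sites, spare capacities $\epsilon_NC_v$, input zero and $w(0)=0$. Integrate (9) over $[0,s]$, use $\psi_v(s)\ge s$, and sum over nodes. We obtain
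$$\sum_v\epsilon_NC_vw_v(s)\le\sum_v\sum_{k\to v}\int_0^s(e_k-e_{k^+})\le0.$$
So every limit has $w=0$. ∎

**Lemma 5.10.** *Let $N\to\infty$ along a subsequence, and let $t_N\ge N$. Take outcomes in $\Omega_{t_N}$ for which $\xi_N=\|x^{N,t_N}-x\|\to0$, where $x$ is an input. Along a further subsequence, $\tilde Q^{N,t_N}$ converges in norm to the trace of a solution with input $x$.*

*Proof.* Write $t=t_N$, and take $R$ from Lemma 5.8. By (4) there is $L_*\ge1$ with $\omega(RL)\le L/(3R)$ for $L\ge L_*$. We claim that, for large $N$ and whenever $|g_0+\delta_Ns_0|\le t/4$,
$$\max_vQ_v(t+g_0+\delta_Ns_0)\le b_NL_0,\qquad L_0:=L_*+6R\xi_N(\langle g_0\rangle+|s_0|). \tag{17}$$

Suppose not, and put $L_j=2^jL_0$ and $\ell_j=b_NL_j$. We construct times $u_j=t+g_j+\delta_Ns_j$ with
$$\max_vQ_v(u_j)>\ell_j,\qquad\langle g_j-g_0\rangle\le Rj,\qquad|s_j-s_0|\le RL_j,\qquad|u_j-u_0|\le\ell_j.$$
Given $u_j$, we check the hypotheses of Lemma 5.8 for the view from $(u_j,\ell_j)$.

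On $\Omega_t$ we have $\ell_j<\frac18(\frac54t+\ell_j)$, so $\ell_j<t/4$. The times in Lemma 5.8 lie within $R\bar\sigma+R\ell_j/(N\epsilon_N)$ of $u_j$. This is at most $\ell_j$ for large $N$, since $b_N\to\infty$ and $N\epsilon_N\to\infty$. These times are therefore non-negative.

The inputs of the view are
$$L_j^{-1}\big[x^{N,t}_{(r,g_j+g)}(s_j+L_js)-x^{N,t}_{(r,g_j+g)}(s_j)\big].$$
For $\langle g\rangle\le R$ and $|s|\le R$, using $j+1\le L_j$, they are bounded in absolute value by
$$L_j^{-1}\big[\omega(RL_j)+2\xi_N(\langle g_0\rangle+|s_0|+4RL_j)\big]\le\frac2{3R}+8R\xi_N\le\frac1R.$$
Lemma 5.8 now provides $u_{j+1}$. The construction never stops, which contradicts $\ell_j<t/4$. This proves (17).

By (17), Lemma 5.7 applies to the views from $(t_N,b_N)$ and gives locally uniform convergence. For $\delta_N|s|\le t/4$, (17) gives $\tilde Q_v^{N,t}(s)\le L_*+6R\xi_N|s|$. For the remaining $s$, the event $\Omega_t$ gives $\tilde Q_v^{N,t}(s)\le\delta_N|s|/b_N$. The limit is bounded, so convergence holds in norm. ∎

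**Lemma 5.11.** *Let Assumptions 3.1 hold and let $x$ be an input. Suppose that $\Gamma^\circ$ contains the trace of every solution with input $x$. Then for some $\eta>0$ and all large $N$,*
$$\underline{\mathbb P}_N(\Gamma)\ge\mathbb P(\|x^N-x\|<\eta).$$

*Proof.* There is $\eta>0$ such that, for large $N$ and all $t\ge N$, we have $\tilde Q^{N,t}\in\Gamma$ on $\Omega_t\cap\{\|x^{N,t}-x\|<\eta\}$. Otherwise a sequence of exceptions would contradict Lemma 5.10. Now let $t\to\infty$ and use Lemma 5.9. ∎

### 5.4 The non-resonant case

We do not know whether every input has at most one solution. For the lower bound, the following lemma avoids this question.

**Lemma 5.12.** *Suppose that every node carries a route with $H_r=1$. Given a solution with $I(x)<\infty$, and $\eta>0$, there is an input $x'$ with $I(x')\le I(x)+\eta$ which has exactly one solution. That solution has the same trace as the given one.*

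*Proof.* Fix $\gamma<0$. Call a site *early* if its offset is below $\gamma$, and *late* otherwise. Put $w'_p=0$ at early sites and $w'_p=w_p$ at late sites. We change the inputs in three ways.

1. A strand with only early sites receives input zero.
2. Call a strand $\rho$ with both early and late sites *crossing*. If $k$ is its first arc into a late site, put $\dot x'_\rho=\min(\dot x_k,0)$. Propagate this flow by (S2), using $w'$. From $k$ onwards its rate is at most the original rate.
3. At a late site $p$, let $\Delta_p\ge0$ be the sum of $\dot x_k-\dot x'_k$ over the arcs $k\to p$ of crossing strands. Add $\Delta_p$ to the input rate of one single-hop strand through $p$.

At fixed load, propagation through a late site is well defined because $0\le\dot a'_k\le\sum_{l\to p}\dot a_l\le c_p\dot\psi_p$. At early sites all centred rates are non-positive. At late sites the total entering and leaving flows are unchanged, up to a common additive constant. So (S1) and (S2) hold, and the trace is unchanged.

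It remains to bound the cost. Let $\Sigma$ be the total entropy and dissipation of the original solution on strands and sites with offset below $\gamma+\bar\sigma$. By Lemma 5.5 and (13), $\Sigma\to0$ as $\gamma\to-\infty$. By the first bound in (10), the new entropy on all arcs of crossing strands is at most $K\Sigma$.

On every arc other than a first arc we have $\dot x_k^2\le Ke_k$, for both the old and the new flows. Hence $\sum_p\int\Delta_p^2\le K\Sigma$. We now use the elementary inequality $h(z+u)\le K(h(z)+u^2)$ for $z,u\ge0$, or its quadratic analogue at heavy load. It shows that the altered single-hop strands also have entropy at most $K\Sigma$.

By (8), $I(x')\le I(x)+K\Sigma$. Finally, $x'$ vanishes at offsets below $\gamma-\bar\sigma$, so Lemma 5.6 gives uniqueness. ∎

**Proof of Theorem 4.4.** Inequality (3) follows from (8), (12), and (11) with $\gamma=0$.

For goodness, take solutions with $I(x^n)\le a$. By (11)–(13), the $q^n_p$ and the integrals $\int d^n_p$ are uniformly bounded. So the derivatives $\dot w^n_p$ are uniformly integrable on compact intervals. The inputs lie in a compact set, and at fixed load the other flows are uniformly Lipschitz. A subsequence therefore converges locally uniformly to a solution whose input has cost at most $a$. The traces are uniformly bounded, so they converge in norm. Thus the infimum defining $J$ is attained when finite, and the level sets of $J$ are compact.

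For the upper bound, suppose that $\limsup_Nf_N^{-1}\log\overline{\mathbb P}_N(\Gamma)=-a>-\infty$. By Lemma 5.9 there are $t_N\ge N$ such that $E_N=\Omega_{t_N}\cap\{\tilde Q^{N,t_N}\in\Gamma\}$ has probability at least $\frac12\overline{\mathbb P}_N(\Gamma)$. Lemmas 5.2(b) and 5.10 give a solution with $I(x)\le a$ and trace in $\bar\Gamma$. Hence $\inf_{\bar\Gamma}J\le a$.

For the lower bound, take $q\in\Gamma^\circ$ with $J(q)<\infty$, and $\eta>0$. Lemma 5.12 gives an input of cost at most $J(q)+\eta$ whose only solution has trace $q$. Apply Lemmas 5.11 and 5.2(a), and let $\eta\to0$. ∎

**Proof of Theorem 4.1 and Corollary 4.2.** The theorem follows from the upper bound and (3). If the corollary failed, there would be exceptions $(N,b)$ with $b\to\infty$ and $b/N\to0$. A subsequence of these extends to a sequence $b_N$ satisfying (1), contradicting the theorem. ∎

**Proof of Theorem 4.3.** Under the stated conditions on the marks, $I=\mathcal E/m$.

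Suppose that (2) holds. Take $B'>B$ and $T=B'/(\zeta_v\lambda_v-C_v)>0$. Put $\dot x_\rho=\zeta_v\lambda_\rho1_{[-T,0]}$ on the strands through $(v,0)$, and $x_\rho=0$ on all others. Equality in (14) gives $I(x)=\theta_vB'$.

In any solution with this input, $w_p=0$ at offsets below $-\bar\sigma$, by Lemma 5.6. If $w$ vanishes at all sites upstream of $(u,-\sigma)$, where $\sigma>0$, the centred rate entering that site is at most $\zeta_v\lambda_{uv}(\sigma)\le C_u$. Then $w_{(u,-\sigma)}=0$ by (7). By induction $w_p=0$ at all negative offsets, so $q_{(v,0)}(0)=B'$. Lemmas 5.11 and 5.2(a) give the lower bound $-\theta_vB'$. Let $B'\downarrow B$ and use Theorem 4.1.

Conversely, suppose that the upper limit equals $-\theta_vB$. By Theorem 4.4 there is a solution with $\mathcal E(x)\le m\theta_vB$ and $q_{(v,0)}(0)\ge B$. Let $-T<0$ be the last zero of $w_{(v,0)}$ before $0$. By (14) and (11),
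$$m\theta_vB\le\sum_{k\to(v,0)}\int_{-T}^0e_k\le\mathcal E(x)-\sum_u\sum_{g<0}\int d_{(u,g)}.$$
So equality holds throughout. There is no dissipation at negative offsets, and hence $w_p=0$ there.

The strands through $(v,0)$ therefore reach it unchanged. They account for all of $\mathcal E(x)$, so every other input is zero. By equality in (14), their centred rates on $[-T,0]$ are $\zeta_v\lambda_\rho$. On that interval $\dot y_{(u,-\sigma)}=C_u-\zeta_v\lambda_{uv}(\sigma)$, and (S1) gives (2). ∎

### 5.5 The resonant case

**Proof of Theorem 4.5(a).** By Lemma 5.6, a solution with input zero has trace zero. Apply Lemma 5.11 with $x=0$ and $\Gamma=\{q:\max_vq_v(0)<B\}$, and then Lemma 5.1. None of these uses Assumption 3.2. ∎

For part (b) we use the fact that a fluctuation of periodic sources is paid for once but recurs in every period. We let it compress many different flows, at different times, which then reach one node together.

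**Proof of Theorem 4.5(b).** *The network.* Take large integers $L$ and $n$, and nodes $u_1,\dots,u_L,v$. Choose $P_1,\dots,P_L\in[\frac12,1]$ with pairwise irrational ratios. Node $u_i$ carries a single-hop route whose sources have period $P_i$. There are also $n$ through routes, each visiting $u_1,\dots,u_L,v$, whose sources have period $n$.

Let $\tau_{ij}$ be the total propagation delay from $u_i$ to $v$ on through route $j$. Choose these so that $\tau_{1j}>\dots>\tau_{Lj}>0$, and so that $\tau_{i1},\dots,\tau_{in}$ are distinct elements of $P_i\mathbb Z$. Put $C_{u_i}=1/L$ and $C_v=C$. Then $\lambda_v=1$, and node $u_i$ has scaled service rate $c_i=1+1/P_i+1/L$.

*The input.* Let $Z=3+C$ and $T_i=Z^{1-i/L}$ for $0\le i\le L$. Define $\xi_i$ by $\xi_i(0)=0$ and
$$\dot\xi_i=\begin{cases}1/L-c_i(1-Z^{-1/L})&\text{on }[-T_{i-1},0],\\2/L&\text{on the preceding interval of length }Lc_i(T_{i-1}-T_i),\\0&\text{elsewhere.}\end{cases}$$
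Give the single-hop strand at $(u_i,g)$ the input $\xi_i$ if $g\in P_i\mathbb Z$. Let all other inputs be zero.

Each $\dot\xi_i$ is $O(1/L)$ and is supported on an interval of length $O(1)$, so $\xi_i$ has cost $O(L^{-2})$. The total cost in Lemma 5.2(c) is thus $O(1/L)$, independently of $n$. Fix $L$ so that it is below $\eta$.

Let $w_i^*$ be the waiting time which (7) gives at $u_i$ when the total centred inflow is $\xi_i$. It rises to $T_{i-1}-T_i$ at time $-T_{i-1}$, and then falls linearly to zero at time $0$. So $\psi^*_i(s)=s+w_i^*(s)$ is Lipschitz and equals $Z^{-1/L}s$ on $[-T_{i-1},0]$. Consequently
$$\psi_L^*\circ\dots\circ\psi_1^*(s)=s/Z\qquad(-Z\le s\le0). \tag{18}$$

*The solutions.* We claim that every solution with this input satisfies
$$\sup_s\big|w_{(u_i,g)}(s)-w_i^*(s)1_{\{g\in P_i\mathbb Z\}}\big|\le K/n, \tag{19}$$
with $K$ independent of $g$ and $n$. We use induction on $i$.

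The strand of through route $j$ which visits $(u_i,g)$ has visited $u_l$, for $l<i$, at offset $g+\tau_{ij}-\tau_{lj}$. This lies in $P_l\mathbb Z$ exactly when $g+\tau_{ij}\in P_l\mathbb Z$. As $P_i/P_l$ is irrational, that happens for at most one $j$.

By (S2), $\sup|x_{k^+}|\le\sup|x_k|+n^{-1}\sup w_p$ on a through strand. The induction hypothesis therefore bounds the total centred through traffic entering $(u_i,g)$ by
$$\sum_{l<i}\big(n^{-1}\sup_s w_l^*(s)+K/n\big).$$
Formula (7) is Lipschitz in the uniform norm, so (19) follows.

The $n$ strands entering $(v,0)$ visit each $u_i$ at an offset $-\tau_{ij}\in P_i\mathbb Z$. Consider the work which enters these strands during $[-Z,-\frac12]$, of total amount $Z-\frac12$. By (18) and (19), for large $n$ it reaches $(v,0)$ during $[-1-K/n,0]$. Hence
$$q_{(v,0)}(0)\ge Z-\tfrac12-(1+C)(1+K/n)=\tfrac32-O(1/n).$$
Fix $n$ so that this exceeds $1$. Lemmas 5.11 and 5.2(c), with $\Gamma=\{q:q_v(0)>1\}$, complete the proof. ∎
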